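# On the singular values of random matrices with adapted rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far the Bai–Yin estimate can be improved when the rows of an $N\times n$ random matrix need not be independent, but each is isotropic conditionally on the preceding ones. As $n\to\infty$ and $N/n\to\infty$, the least possible expected operator norm error of the sample covariance matrix is $(c_*+o(1))\sqrt{n/N}$. Here $c_*\approx1.772$ is the blow-up radius of the radial solution of $\Delta f=4f^2$, $f(0)=1$, in the plane; gaussian rows give the constant $2$. Among such matrices with expected error $O(\sqrt{n/N})$, the best constant for a single edge of the spectrum is $\sqrt3$. Both constants are approached by bounded subgaussian rows whose law is revised a bounded number of times. For square matrices we find the best possible order of the smallest singular value when the conditional $L_p$ norms of the marginals, $p>2$, are bounded by a given constant, no smaller than the gaussian one. Its exponent varies continuously with that constant.

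## 1 Introduction

Let $X_1,\dots,X_N$ be random vectors in $\mathbb R^n$, $N\ge n$, and set $\Gamma=N^{-1/2}\sum_{i=1}^N\langle X_i,\cdot\rangle e_i$. If the rows are isotropic, then $\Gamma^T\Gamma$ is an unbiased estimate of the identity, and its error is naturally measured by

$$Z=\sqrt{\frac Nn}\,(\Gamma^T\Gamma-\mathrm{Id})=\frac1{\sqrt{Nn}}\sum_{i=1}^N(X_iX_i^T-\mathrm{Id}).$$

For large $N/n$, the bound $\|Z\|\le c$ places the singular values of $\Gamma$ within about $(c/2)\sqrt{n/N}$ of $1$. Mendelson and Paouris proved such a bound under weak assumptions. Their result includes the following.

**Theorem 1.1** *[14] Let $p>8$ and let $X_1,\dots,X_N$ be iid, centred and isotropic, with $\|X_i\|\le C_0(Nn)^{1/4}$ and $\sup_{t\in S^{n-1}}\|\langle X_i,t\rangle\|_{L_p}\le\kappa$. There is $c=c(p,\kappa,C_0)$ for which $Pr(\|Z\|\le c)\to1$ as $n\to\infty$.*

Tikhomirov [19] extended this to $p>4$, and a dimension-free version appears in [1]. The benchmark for these estimates is the Bai–Yin interval $1\pm\sqrt{n/N}$ for iid entries [4], which also describes isotropic log-concave rows in the proportional regime [7]. It corresponds to $c=2$. In the *tall regime*, by which we mean that $n\to\infty$ and $N/n\to\infty$, the extreme eigenvalues of $Z$ tend to $\pm2$ for gaussian rows (see [3, 21]).

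Apart from independence, the assumptions of Theorem 1.1 concern one row at a time. We ask how small $c$ can be if the law of each row may be chosen after seeing the earlier rows. Call $(X_i)$ *adapted isotropic* if it is adapted to a filtration $(\mathcal F_i)$ and

$$\mathbb E_{i-1}X_iX_i^T=\mathrm{Id},\qquad\text{where }\mathbb E_{i-1}=\mathbb E(\,\cdot\,|\mathcal F_{i-1}).$$

It is not obvious that this freedom helps. Past errors cannot be corrected on average, because $Z$ is the end point of a martingale. Also, $\mathbb E\operatorname{tr}Z^2\ge n-1$ for every such sequence, while gaussian rows give $n+1$. Any gain must therefore come from the shape of the spectrum.

To state the answer, put

$$F(s)=\sum_{k\ge0}a_ks^k,\qquad a_0=1,\qquad (k+1)^2a_{k+1}=\sum_{i+j=k}a_ia_j,$$

and let $c_*^2$ be the radius of convergence of $F$. Then $F(\|x\|^2)$ solves $\Delta f=4f^2$ in the planar disc of radius $c_*$. We will prove that $1.76<c_*<1.8$; numerically, $c_*\approx1.772$.

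**Theorem 1.2** *Let $\mathcal I$ be one of the intervals*

$$(-c_*,c_*),\qquad(-\infty,\sqrt3),\qquad(-\sqrt3,\infty),$$

*and let $0<\varepsilon<1$. The following hold in the tall regime.*

1. *For any adapted isotropic rows for which $\mathbb E\|Z\|$ stays bounded,*
$$Pr\big(\operatorname{spec}Z\subset(1-\varepsilon)\mathcal I\big)\to0.$$
2. *There are $K=K(\varepsilon)$ and adapted isotropic rows for which $\mathbb E\|Z\|^2\le K$ and*
$$Pr\big(\operatorname{spec}Z\subset(1+\varepsilon)\mathcal I\big)\to1.$$
*These rows form at most $K$ consecutive batches. Given the earlier batches, the rows of a batch are iid, symmetric and isotropic, with $\|X_i\|\le K\sqrt n$ and $\sup_{t\in S^{n-1}}\|\langle X_i,t\rangle\|_{\psi_2}\le K$.*

*In particular, the infimum of $\mathbb E\|Z\|$ over all adapted isotropic sequences tends to $c_*$.*

Thus, boundedly many batches, each satisfying the assumptions of Theorem 1.1 conditionally, can keep all the singular values within $0.9\sqrt{n/N}$ of $1$. In the other direction, the lower bound on $\mathbb E\|Z\|$ uses nothing but conditional isotropy. Since $c_*>\sqrt3$, the two edges cannot be optimized at the same time.

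For square matrices the gain can be a power of $n$, and the power is determined by the parameters $p$ and $\kappa$ of Theorem 1.1. Let $g$ be a standard gaussian variable.

**Theorem 1.3** *Let $N=n$, $p>2$ and $\kappa\ge\|g\|_{L_p}$, and set*

$$\gamma=\big(\|g\|_{L_p}/\kappa\big)^{2p/(p-2)}.$$

*Consider the adapted isotropic sequences for which $\mathbb E_{i-1}|\langle X_i,t\rangle|^p\le\kappa^p$ for all $i$ and all $t\in S^{n-1}$.*

1. *For every $\delta>0$ there is $C=C(\delta,p,\kappa)$ such that each of these sequences satisfies $s_{\min}(\Gamma)\le Cn^{-(1+\gamma)/2}$ with probability at least $1-\delta$.*
2. *One of them has conditionally symmetric rows with $\|X_i\|\le\sqrt{n/\gamma}$, and satisfies $\mathbb E\,s_{\min}(\Gamma)^{-2}\le C(\gamma)n^{1+\gamma}$.*

For example, if the conditional fourth moments of the marginals are at most $6$, the best order is $n^{-3/4}$. For gaussian entries the order is $n^{-1}$ [10], and no fixed centred law of variance one does better when the entries are iid [18].

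Recent estimates with explicit leading constants, such as [20, 23], concern independent summands. The closest sequential results we know of come from spectral sparsification. There, an adversary presents isotropic sets, and a player selects and rescales one vector from each. The Bai–Yin condition number is attainable in that game [5], and is asymptotically optimal [16]. In our problem the player chooses the isotropic law and has no control over the outcome. We are not aware of an earlier determination of the optimal constants or exponents for this problem.

Throughout, $\|\ \|$ is the Euclidean or the operator norm, and $c,C$ are positive constants that may change from line to line. We write $A\sim B$ if $A/B$ is bounded above and below by positive absolute constants. The symbols $O_P$ and $o_P$ refer to bounds in probability. The divided difference $(\phi(x)-\phi(y))/(x-y)$ is denoted by $\phi[x,y]$, with $\phi[x,x]=\phi'(x)$.

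## 2 The Proofs

We begin with the function $F$. The recursion for its coefficients says that

$$(sF')'=F^2,\qquad F(s)=1+s+\tfrac12s^2+\tfrac29s^3+\tfrac{13}{144}s^4+\cdots.\tag{2.1}$$

To the three intervals in Theorem 1.2 we attach, respectively,

$$f(x)=F(x^2),\qquad f(x)=\frac3{(\sqrt3-x)^2},\qquad f(x)=\frac3{(\sqrt3+x)^2}.$$

In each case $f(0)=1$ and $f''>0$. Let $\ell(x)$ be the distance from $x$ to the boundary of $\mathcal I$.

**Lemma 2.1** *One has $3.12\le c_*^2\le3.22$. In all three cases, $f(x)\sim\ell(x)^{-2}$ on $\mathcal I$.*

**Proof.** Only the bounded interval needs an argument. By induction $0<a_k\le1$, so $s_*=c_*^2\ge1$.

Call a positive function $G$ a subsolution if $(sG')'\ge G^2$, and a supersolution if the reverse inequality holds. Both properties are preserved by $G\mapsto\lambda G(\lambda\,\cdot)$ for $\lambda>0$. If a subsolution $G$ and a supersolution $\tilde G$ on $[0,1)$ satisfy $G<\tilde G$ near $1$, then $G\le\tilde G$ everywhere. Indeed, at a positive maximum of $D=G-\tilde G$, including one at $s=0$, we would have $0\ge sD''+D'\ge G^2-\tilde G^2>0$.

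Put $u=1/(1-s)\ge1$ and $G_b=6u^2-2.4u-0.28-b/u$. Since $(s(u^k)')'=k(k+1)u^{k+2}-k^2u^{k+1}$,

$$G_b^2-(sG_b')'=(1.344-12b)u+0.0784+3.8b+\frac{0.56b}u+\frac{b^2}{u^2}.$$

Hence $G_{0.1}$ is a supersolution and $G_{0.2}$ is a subsolution. For $\lambda<s_*$, comparison gives $\lambda F(\lambda s)\le G_{0.1}(s)$, and so $s_*$ is finite.

Moreover, $F(s)\to\infty$ as $s\uparrow s_*$. Otherwise $F$ and $F'$ would stay bounded, and (2.1) would continue $F$ analytically through $s_*$, contrary to Pringsheim's theorem. Comparison therefore gives $\lambda G_{0.2}(\lambda s)\le s_*F(s_*s)$ for $\lambda<1$. Passing to the limit in both inequalities,

$$3u^2\le G_{0.2}(s)\le s_*F(s_*s)\le G_{0.1}(s)\le6u^2.$$

This proves the second claim, and $s=0$ gives the first. ■

The next inequality is the main ingredient of the lower bound. The positivity of the weights reflects the fact that a row contributes a matrix of rank one.

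**Lemma 2.2** *In all three cases, if $\lambda_1,\dots,\lambda_m\in\mathcal I$ and $w_1,\dots,w_m\ge0$, then*

$$\frac12\sum_{a,b}f'[\lambda_a,\lambda_b]\,w_aw_b\ge\Big(\sum_af(\lambda_a)w_a\Big)^2.$$

**Proof.** It suffices to find a real function $\zeta$ for which

$$R(x,y):=\tfrac12f'[x,y]-f(x)f(y)-\zeta(x)\zeta(y)\ge0\qquad(x,y\in\mathcal I).$$

Note that if $H>0$ and $1/H$ is convex on $[a,b]$, then bounding $1/H$ by its chord gives

$$\frac1{b-a}\int_a^bH^2\ge H(a)H(b).\tag{2.2}$$

For the half-lines, $f''/2=f^2$ and $1/f$ is convex, so (2.2) shows that $\zeta=0$ works.

For the bounded interval we need three properties of $F$ on $(0,s_*)$:

$$F'/F\text{ increases},\qquad\sqrt{F''}/F\text{ decreases},\qquad1/\sqrt{F''}\text{ is convex}.\tag{2.3}$$

Set $q_j=sF^{(j)}/F^{(j-1)}>0$ for $j=1,2,3$, and let a dot denote $s\,d/ds$. By (2.1) and its derivative, $1+q_2=F^2/F'$ and $2+q_3=2FF'/F''$. Logarithmic differentiation yields

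$$\begin{aligned}\dot q_1&=q_1(1+q_2-q_1),\\ \dot q_2&=q_2(1+q_3-q_2)=(1+q_2)(2q_1-q_2),\\ \dot q_3&=(2+q_3)(q_1+q_2-q_3).\end{aligned}$$

Up to $O(s^3)$, one has $q_1=s$, $q_2=s+\frac13s^2$ and $q_3=\frac43s+\frac7{18}s^2$. Thus

$$A=q_2-q_1\qquad\text{and}\qquad B=3q_3-2q_1-2q_2$$

are positive for small $s>0$. At a zero of $A$ we have $\dot A=q_1^2>0$. At a zero of $B$ we have $\dot B=\frac83q_1^2-2q_1q_2+\frac43q_2^2>0$. Neither function can therefore have a first zero, and both remain positive.

The inequality $A>0$ is the first property in (2.3). Comparing the two expressions for $\dot q_2$ gives $q_2(q_3-2q_1)=-2A<0$, which is the second. The third holds because $v=(F'')^{-1/2}$ satisfies

$$\frac{s^2v''}v=\frac{q_3^2}4+\frac{q_3}2-\frac{\dot q_3}2=\frac{(2+q_3)B}4>0.$$

Now put

$$\zeta(x)=x\sqrt{F''(x^2)},\qquad u(x)=F'(x^2),\qquad t=\zeta/f.$$

Then $f'(x)=2xu(x)$, and (2.1) reads $u=f^2(1-t^2)$. By symmetry and continuity, it is enough to check that $R(x,-y)\ge0$ and $R(x,y)\ge0$ for $x>y>0$. We write $f_x$ for $f(x)$, and so on.

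Since $u_x\ge u_y$, and $x/y\ge t_x/t_y$ by (2.3),

$$\tfrac12f'[x,-y]=\frac{xu_x+yu_y}{x+y}\ge\frac{t_xu_x+t_yu_y}{t_x+t_y}.$$

Using $(t_x+t_y)(1-t_xt_y)=t_x(1-t_y^2)+t_y(1-t_x^2)$, we obtain

$$\begin{aligned}(t_x+t_y)R(x,-y)&\ge t_xu_x+t_yu_y-(t_x+t_y)(1-t_xt_y)f_xf_y\\&=(\zeta_x-\zeta_y)\Big(\frac{u_x}{f_x}-\frac{u_y}{f_y}\Big)\ge0.\end{aligned}$$

Finally,

$$R(x,y)-R(x,-y)=2xy\Big(F'[x^2,y^2]-\sqrt{F''(x^2)F''(y^2)}\Big),$$

which is nonnegative by (2.2) with $H=\sqrt{F''}$. ■

Next, consider an adapted isotropic sequence and put

$$\sigma=(Nn)^{-1/2},\qquad x_i=\sqrt\sigma X_i,\qquad\Delta_i=x_ix_i^T-\sigma\mathrm{Id},\qquad Z_k=\sum_{i\le k}\Delta_i.$$

Thus $(Z_k)$ is a martingale and $Z_N=Z$. The following lemma takes the place of moment assumptions on the rows.

**Lemma 2.3** *Let $M\ge\max\{1,\mathbb E\|Z\|\}$. Let $T$ be the first $k$ with $\|Z_k\|>M$, or $T=N$ if there is none. If the $H_i$ are symmetric and $\mathcal F_{i-1}$-measurable, with $\|H_i\|\le1$, then*

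$$\mathbb E\max_{k\le T}\Big|\sum_{i\le k}\operatorname{tr}(H_i\Delta_i)\Big|\le C(M)\sqrt n.$$

**Proof.** Let $V=\sum_{i<T}\|x_i\|^4$, which is at most $N(2M+1)^2$. Since $\|Z_k\|$ is a submartingale, $\mathbb E\|Z_T\|\le M$, and hence $\mathbb E\|x_T\|^2\le2M+1$. Also, $|\operatorname{tr}(H_i\Delta_i)|\le\|x_i\|^2+n\sigma$ and $N(n\sigma)^2=n$.

By Davis' inequality [9], the expected maximal function of a martingale is at most an absolute constant times its expected square function. Therefore

$$\mathbb E\max_{k\le T}\Big|\sum_{i\le k}\operatorname{tr}(H_i\Delta_i)\Big|\le C\big(\sqrt{\mathbb EV}+M+\sqrt n\big).\tag{2.4}$$

On the other hand, $\|x_i\|^4\le2\operatorname{tr}\Delta_i^2+2/N$, and expanding $\operatorname{tr}Z_{T-1}^2\le nM^2$ gives

$$V\le2nM^2+2+4\Big|\sum_{i<T}\operatorname{tr}(Z_{i-1}\Delta_i)\Big|.$$

Apply (2.4) with $H_i=M^{-1}Z_{i-1}\mathbf 1_{\{i\le T\}}$. It follows that $\mathbb EV\le C(M)(n+\sqrt{\mathbb EV})$, so $\mathbb EV\le C(M)n$. Substituting this in (2.4) completes the proof. ■

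**Proof of Theorem 1.2, part 1.** Choose $\rho<1$ with $\rho^3=1-\varepsilon$, and fix $M\ge\max\{1,\sup\mathbb E\|Z\|\}$. By Doob's inequality, $Pr(\max_k\|Z_k\|>M)\le\mathbb E\|Z\|/M$. As $M$ may be taken arbitrarily large, it suffices to show that the probability of

$$\mathcal E=\Big\{\max_k\|Z_k\|\le M,\ \operatorname{spec}Z\subset\rho^3\mathcal I\Big\}$$

tends to zero. All the estimates below are made on $\mathcal E$, with constants that depend on $\rho$ and $M$.

The function $f_\rho(x)=\rho^{-2}f(x/\rho)$ satisfies Lemma 2.2 on $\rho\mathcal I$. Let

$$\Lambda=[-M-1,M+1],\qquad J=\Lambda\cap\overline{\rho^2\mathcal I},\qquad h=f_\rho\mathbf 1_J.$$

Choose $\phi\in C_c^\infty(\mathbb R)$ with $\phi=f_\rho$ on $J$ and $\phi''\ge c>0$ on $\Lambda$. Choose also $\psi\in C_c^\infty(\mathbb R)$ whose restriction to $\Lambda$ is convex and nonnegative, and vanishes exactly on $\Lambda\cap\overline{\rho^3\mathcal I}$. Then $|\phi-h|\le C\psi$ on $\Lambda$.

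Set $Y_i=Z_{i-1}-\sigma\mathrm{Id}$, so that $Z_i=Y_i+x_ix_i^T$. For $\chi\in\{\phi,\psi\}$ put

$$D_i(\chi)=\operatorname{tr}\chi(Z_i)-\operatorname{tr}\chi(Y_i)-\langle\chi'(Y_i)x_i,x_i\rangle.$$

Since $\operatorname{tr}\chi(Z_{i-1})=\operatorname{tr}\chi(Y_i)+\sigma\operatorname{tr}\chi'(Y_i)+O(1/N)$, Lemma 2.3 shows that, uniformly in $k$,

$$\operatorname{tr}\chi(Z_k)=n\chi(0)+\sum_{i\le k}D_i(\chi)+O_P(\sqrt n).\tag{2.5}$$

Recall that if $Y$ has eigenvalues $\lambda_a$ and orthonormal eigenvectors $v_a$, then

$$\frac{d^2}{ds^2}\operatorname{tr}\chi(Y+sxx^T)\Big|_{s=0}=\sum_{a,b}\chi'[\lambda_a,\lambda_b]\langle x,v_a\rangle^2\langle x,v_b\rangle^2.\tag{2.6}$$

The third derivative is at most $C\|x\|^6$ in absolute value. This follows from Fourier inversion and Duhamel's formula, which bounds the third derivative of $\operatorname{tr}\exp(\mathrm i\xi(Y+sxx^T))$ by $|\xi|^3\|x\|^6$.

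Every matrix on the segment from $Y_i$ to $Z_i$ has its spectrum in $\Lambda$. By (2.6), $D_i(\psi)\ge0$. Since $\operatorname{tr}\psi(Z_N)=0$, (2.5) implies that $\max_k\operatorname{tr}\psi(Z_k)=O_P(\sqrt n)$. Thus, setting $b_i=n^{-1}\operatorname{tr}h(Y_i)$ and using $|\phi-h|\le C\psi$,

$$b_{k+1}=n^{-1}\operatorname{tr}\phi(Z_k)+o_P(1)\qquad\text{uniformly in }0\le k<N.\tag{2.7}$$

For $\phi$, (2.6) gives $D_i(\phi)\ge c\|x_i\|^4/2$. We may also discard the terms of (2.6) that involve an eigenvalue outside $J$, since they are nonnegative. Lemma 2.2 and Taylor's formula then give

$$\langle h(Y_i)x_i,x_i\rangle^2\le D_i(\phi)+C\|x_i\|^6\le(1+C'\|x_i\|^2)D_i(\phi).$$

Therefore, for every real $\alpha_i$,

$$D_i(\phi)\ge2\alpha_i\langle h(Y_i)x_i,x_i\rangle-\alpha_i^2(1+C'\|x_i\|^2).$$

Take $\alpha_i=\sigma\operatorname{tr}h(Y_i)=b_i\sqrt{n/N}$, and apply Lemma 2.3 to the bounded, $\mathcal F_{i-1}$-measurable matrices $2\alpha_ih(Y_i)-C'\alpha_i^2\mathrm{Id}$. Uniformly in $k$,

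$$\sum_{i\le k}D_i(\phi)\ge\Big(1-C'\sqrt{n/N}\Big)\frac nN\sum_{i\le k}b_i^2-O_P(\sqrt n).$$

Combine this with (2.5) and (2.7), recalling that $0\le b_i\le\|h\|_\infty$ and $\phi(0)=\rho^{-2}>\rho^{-1}$. On $\mathcal E$, outside an event whose probability tends to zero,

$$b_{k+1}\ge z_k:=\rho^{-1}+\frac1N\sum_{i\le k}b_i^2\qquad\text{for all }0\le k<N.$$

These inequalities imply that

$$\frac1{z_k}-\frac1{z_{k+1}}=\frac{b_{k+1}^2}{Nz_kz_{k+1}}\ge\frac{z_k}{Nz_{k+1}}\ge\frac1{N+\|h\|_\infty^2}.$$

Summing over $k$ gives $\rho\ge N/(N+\|h\|_\infty^2)$, which is false for large $N$. Hence $Pr(\mathcal E)\to0$. ■

We turn to the examples. Define the *level* of a number $x$ to be $|x|$ if $\mathcal I$ is bounded, and $x$ if $\mathcal I$ is a half-line. For a level $r$, put $\omega_r=(\delta_r+\delta_{-r})/2$ in the first case and $\omega_r=\delta_r$ in the second. These measures give equality in Lemma 2.2. Let $\mathrm{sc}_\tau$ be the centred semicircle law of variance $\tau^2$, and let $\boxplus$ denote free additive convolution.

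**Lemma 2.4** *There is an absolute constant $C_1$ such that for every level $r\in\mathcal I$ and $0\le\tau\le\ell(r)/8$,*

$$\int f\,d(\omega_r\boxplus\mathrm{sc}_\tau)\le f(r)+\tau^2f(r)^2+C_1\tau^3f(r)^{5/2}.$$

**Proof.** For a half-line this is Taylor's formula, since $f''/2=f^2$ and $|f'''|\sim\ell^{-5}$.

In the bounded case, the measure is the law of $rU+\tau W$ under a trace $\varphi$, where $U$ and $W$ are free, $U$ has law $\omega_1$ and $W$ has law $\mathrm{sc}_1$. Expand $\varphi((rU+\tau W)^{2k})$ in powers of $\tau$. The linear term vanishes. Since $\varphi(U^aWU^bW)=\varphi(U^a)\varphi(U^b)$, a word with two letters $W$ contributes only when their positions have opposite parity. The coefficient of $\tau^2$ is thus $k^2r^{2k-2}$, and $\sum_ka_kk^2r^{2k-2}=f(r)^2$ by (2.1).

Because $a_k>0$ and $\|W\|=2$, the remaining terms contribute at most $(2\tau)^3f'''(r+2\tau)/6$. Positivity of the coefficients also gives, with $\ell=\ell(r)$,

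$$\tfrac16f'''(r+\ell/4)(\ell/4)^3\le f(r+\ell/2).$$

The claim now follows from Lemma 2.1. ■

We will use three known facts. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $\sqrt d\,S^{d-1}$, and set $W_{m,d}=\sum_{i\le m}(\xi_i\xi_i^T-\mathrm{Id})$.

(a) With probability at least $1-2e^{-u}$, $\|W_{m,d}\|\le C_2(\sqrt{m(d+u)}+d+u)$, where $C_2\ge1$ is absolute. The same holds for any iid isotropic vectors with $\psi_2$-bounded marginals, with a constant depending on that bound [21, Theorem 5.39 and Remark 5.40].

(b) Suppose that $d\to\infty$ and $m/d\to\infty$. Let $Y$ be deterministic symmetric matrices of bounded norm whose spectral distributions tend to $\omega$. Then the spectral distribution of $Y+\tau W_{m,d}/\sqrt{md}$ tends in probability to $\omega\boxplus\mathrm{sc}_\tau$.

For $Y=0$ and gaussian vectors this is the theorem of [3]. Normalizing their lengths changes $W_{m,d}/\sqrt{md}$ by a matrix whose expected squared Hilbert–Schmidt norm is $2$, which does not affect the limit. The general case follows from the asymptotic freeness of orthogonally invariant and deterministic matrices [22, 8].

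(c) If $\tau>0$, then $\omega\boxplus\mathrm{sc}_\tau$ has no atoms [6].

**Proof of Theorem 1.2, part 2.** We first construct a deterministic plan that does not depend on $n$ or $N$. Fix a small $\delta>0$. For $0<\theta<1$, put

$$\beta=\theta+C_1\theta^{3/2},\qquad t_j=\theta(1-\theta)(1+\beta)^{-j}.$$

As $\theta\to0$, $\sum_{j\ge0}t_j\to1$. By this and Lemma 2.1, we may choose $\theta$ and then $k$ so that

$$t:=\sum_{j<k}t_j\ge1-\delta,\qquad C_2\sqrt{\theta/f(r)}\le\ell(r)/8\quad\text{for all }r\in\mathcal I.$$

Let $[x]$ be the rounding of $x$ to the grid $(\delta/k)\mathbb Z$, towards zero if $\mathcal I$ is bounded and away from the end point otherwise. Rounding maps $\mathcal I$ into itself and does not increase $f$.

We define finite sets of levels $R_j\subset\mathcal I$ and probability vectors $w_j$ on $R_j$ for which

$$\Phi_j:=\sum_{r\in R_j}w_j(r)f(r)\le(1+\beta)^j.$$

Start with $R_0=\{0\}$. Given $R_j$ and $w_j$, set

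$$\pi_j(r)=(1-\theta)\frac{w_j(r)f(r)}{\Phi_j}+\frac\theta{|R_j|},\qquad\tau_j(r)^2=\frac{t_jw_j(r)}{\pi_j(r)}.$$

Then $\pi_j$ is a strictly positive probability vector and $\tau_j(r)^2\le\theta/f(r)$.

Let $R_{j+1}$ consist of the levels of all $[x]$ for which $x$ is within $\ell(r)/4$ of the support of $\omega_r$, for some $r\in R_j$. The image under rounding of

$$\sum_{r\in R_j}w_j(r)\,\big(\omega_r\boxplus\mathrm{sc}_{\tau_j(r)}\big)\tag{2.8}$$

has the form $\sum_{r\in R_{j+1}}w_{j+1}(r)\omega_r$. In the bounded case this uses that (2.8) is symmetric and that rounding is odd. This defines $w_{j+1}$, and Lemma 2.4 gives $\Phi_{j+1}\le(1+\beta)\Phi_j$.

Now divide the rows into $k$ batches of sizes $N_j=t_jN/t+O(1)$, and put

$$S_j=\sqrt{\frac t{Nn}}\sum_{i\in\text{batch }j}(X_iX_i^T-\mathrm{Id}),\qquad Y_0=0,\qquad Y_{j+1}=[Y_j+S_j],$$

where a matrix is rounded by rounding its eigenvalues. Suppose that all the eigenvalues of $Y_j$ have levels in $R_j$. Let $E_r$ be the spectral subspace of $Y_j$ of level $r$, and let $d_r=\dim E_r$. Draw each row of batch $j$ independently as follows: choose $r$ with probability $\pi_j(r)$, and then choose a uniform point on the sphere of radius $\sqrt{d_r/\pi_j(r)}$ in $E_r$ (the zero vector if $d_r=0$). If $Y_j$ has a level outside $R_j$, use the uniform law on $\sqrt n\,S^{n-1}$ instead.

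These laws are symmetric and isotropic. The finitely many numbers $\pi_j(r)$ are positive and depend only on $\delta$, which gives the required bounds on $\|X_i\|$ and on the $\psi_2$ norms. Applying (a) conditionally to each batch shows that $\mathbb E\|Z\|^2\le K$.

We claim that, with probability tending to one, the eigenvalues of $Y_j$ have levels in $R_j$, and that the spectral distribution of $Y_j$ tends in probability to $\sum_rw_j(r)\omega_r$. This is clear for $j=0$. Assume it for $j$, so that $d_r/n\to w_j(r)$.

The matrix $S_j$ preserves each $E_r$. The number of rows assigned to level $r$ is $m_r=\pi_j(r)N_j+O_P(\sqrt N)$. Given the past and these numbers, the restriction of $S_j$ to $E_r$ is distributed as

$$\sqrt{\frac t{Nn}}\left(\frac{W_{m_r,d_r}}{\pi_j(r)}+\Big(\frac{m_r}{\pi_j(r)}-N_j\Big)\mathrm{Id}\right).$$

The multiple of the identity contributes $O_P(n^{-1/2})$, and

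$$\sqrt{\frac t{Nn}}\,\frac{\sqrt{m_rd_r}}{\pi_j(r)}\to\tau_j(r)\quad\text{in probability}.$$

By (a) with $u=\sqrt n$, the restriction has norm at most $C_2\tau_j(r)+o_P(1)\le\ell(r)/8+o_P(1)$. Hence the levels of $Y_{j+1}$ lie in $R_{j+1}$ with probability tending to one. By (b), applied to the levels with $w_j(r)>0$, the spectral distribution of $Y_j+S_j$ tends to (2.8). That measure has no atoms by (c), so convergence is preserved by rounding. This proves the claim.

Each rounding changes the matrix by at most $\delta/k$ in norm, and $\sum_jS_j=\sqrt t\,Z$. Thus $\|\sqrt t\,Z-Y_k\|\le\delta$, while $\operatorname{spec}Y_k\subset\mathcal I$ with probability tending to one. Taking $\delta$ small proves part 2.

For the last assertion of the theorem, part 2 and the Cauchy–Schwarz inequality show that the infimum of $\mathbb E\|Z\|$ is at most $c_*+o(1)$. Part 1, applied to sequences that nearly attain the infimum, gives the reverse inequality. ■

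It remains to treat square matrices. While $X_1,\dots,X_i$ are linearly independent, let $B_i$ be the inverse of their Gram matrix, so that $s_{\min}(\Gamma)^{-2}=n\|B_n\|$. At step $i$ we write $k=n-i+1$. Let $A_{i-1}=\sum_{j<i}X_jX_j^T$, with pseudo-inverse $A_{i-1}^+$, and note that $\operatorname{tr}A_{i-1}^+=\operatorname{tr}B_{i-1}$. Let $P_i$ be the orthogonal projection onto the $k$-dimensional kernel of $A_{i-1}$, and set $d_i=\|P_iX_i\|$. Finally, let $e_r(B)$ be the $r$-th elementary symmetric function of the eigenvalues of $B$.

**Lemma 2.5** *The matrix $B_i-(B_{i-1}\oplus0)$ is positive semidefinite and of rank one, and its trace is*

$$\frac{1+\langle A_{i-1}^+X_i,X_i\rangle}{d_i^2}.\tag{2.9}$$

*For $1\le r<i$ there is a matrix $H$, determined by $X_1,\dots,X_{i-1}$, with $0\preceq H\preceq\mathrm{Id}$, $\operatorname{tr}H=r$ and*

$$e_r(B_i)\ge e_r(B_{i-1})\big(1+d_i^{-2}\langle HX_i,X_i\rangle\big).$$

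**Proof.** Block inversion gives $B_i=(B_{i-1}\oplus0)+d_i^{-2}zz^T$, where $z=(-a,1)$ and $a=B_{i-1}(\langle X_j,X_i\rangle)_{j<i}$. Let $\mu_j$ be the eigenvalues of $B_{i-1}$, and let $v_j$ be the corresponding right singular vectors of the matrix with rows $X_1,\dots,X_{i-1}$. In the basis of left singular vectors, $a_j=\sqrt{\mu_j}\langle X_i,v_j\rangle$, which gives (2.9).

The function $e_r$ is affine along rank one directions, so

$$e_r(B_i)\ge e_r(\mu)+d_i^{-2}\sum_ja_j^2\,\partial_je_r(\mu).$$

Take $H=\sum_j\big(\mu_j\partial_je_r(\mu)/e_r(\mu)\big)v_jv_j^T$. Its coefficients lie in $[0,1]$ and sum to $r$. ■

**Proof of Theorem 1.3.** We start with part 2. Let $\xi$ have independent symmetric signs as its coordinates in an orthonormal eigenbasis of $A_{i-1}$, and put $\eta_k=\frac12(k/n)^{\gamma/2}$. Using an independent coin, set

$$X_i=\begin{cases}\gamma^{-1/2}\Big((\mathrm{Id}-P_i)\xi+\sqrt{1-(1-\gamma)\eta_k}\;P_i\xi\Big)&\text{with probability }\gamma,\\[2pt] \sqrt{\eta_k}\,P_i\xi&\text{with probability }1-\gamma.\end{cases}$$

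This law is symmetric and isotropic, $\|X_i\|^2\le n/\gamma$, and $d_i>0$. Given the coin, a marginal in a unit direction is a Rademacher sum of variance $v\le1/\gamma$, and $\mathbb E_{i-1}v=1$. Khintchine's inequality with its optimal constant $\|g\|_{L_p}$ [11] bounds the conditional $p$-th moment of the marginal by $\|g\|_{L_p}^p\gamma^{1-p/2}=\kappa^p$.

Since $\langle A_{i-1}^+\xi,\xi\rangle=\operatorname{tr}B_{i-1}$ and $\|P_i\xi\|^2=k$, (2.9) gives

$$\mathbb E\operatorname{tr}B_i\le\Big(1+\frac{\gamma(1+2\eta_k)}k\Big)\mathbb E\operatorname{tr}B_{i-1}+\frac2{k\eta_k}.$$

As $\sum_{k\le n}\eta_k/k\le C(\gamma)$, iteration yields

$$\mathbb E\operatorname{tr}B_n\le C(\gamma)\sum_{k\le n}k^{\gamma-1}(n/k)^{\gamma/2}\le C(\gamma)n^\gamma,$$

and part 2 follows.

For part 1, fix an integer $L$, to be chosen in terms of $\delta,p,\kappa$. We may assume that $n$ is large compared with $L$, since $\mathbb Es_{\min}(\Gamma)^2\le1$. There is nothing to prove when the rows are linearly dependent, so all the statements about $B_i$ refer to the event that they are linearly independent.

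Put $\Psi_r(B)=(r!\,e_r(B))^{1/r}$. For a positive definite $m\times m$ matrix, Maclaurin's inequalities show that $\Psi_r(B)$ is non-increasing in $r\le m$, and that

$$\operatorname{tr}B\ge\Psi_r(B)\ge(m-r+1)(\det B)^{1/m}\ge\frac{(m-r+1)m}{\operatorname{tr}B^{-1}}.\tag{2.10}$$

Let $m=\lceil n/2\rceil$. At each step $i>m$, apply Lemma 2.5 with $r=\lceil\sqrt k\rceil$, and set

$$U=\langle HX_i,X_i\rangle/r,\qquad D=d_i^2/k.$$

If the earlier rows are linearly dependent, define $U$ and $D$ by taking for $H$ and $P_i$ fixed projections of ranks $r$ and $k$. Both variables have conditional mean $1$ and conditional $L_{p/2}$ norm at most $\kappa^2$.

We need a sharper bound for $U$. If $G$ is an independent standard gaussian vector, then by gaussian concentration

$$\|g\|_{L_p}^p\,\mathbb E_{i-1}(rU)^{p/2}=\mathbb E_{i-1}|\langle X_i,H^{1/2}G\rangle|^p\le\kappa^p\,\mathbb E_G\|H^{1/2}G\|^p\le\kappa^p(\sqrt r+C)^p.$$

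Here and below, $C$ depends on $p$ and $\kappa$. Hölder's inequality now gives

$$\mathbb E_{i-1}\sqrt U\ge\big(\mathbb E_{i-1}U^{p/2}\big)^{-1/(p-2)}\ge\sqrt\gamma\,(1-Cr^{-1/2}).$$

By Lemma 2.5 and the inequality $\log(1+x)\ge x/(1+x)$,

$$\log\frac{\Psi_r(B_i)}{\Psi_r(B_{i-1})}\ge\frac1k\cdot\frac U{D+rU/k}\ge\frac{V_i}k,\qquad V_i:=2\sqrt{\gamma U}-\gamma(D+rU/k).$$

We have $\mathbb E_{i-1}V_i\ge\gamma-Ck^{-1/4}$. The $V_i$ are bounded in $L_q$ for $q=\min\{2,p/2\}>1$, so Burkholder's inequality gives

$$\mathbb E\Big|\sum_{m<i\le n-L}\frac{V_i-\mathbb E_{i-1}V_i}{n-i+1}\Big|^q\le C\sum_{k\ge1}k^{-q}\le C.$$

The value of $r$ can only decrease from one step to the next, and this can only increase $\Psi_r$. The initial value is controlled by (2.10) and Markov's inequality, because $\mathbb E\sum_{i\le m}\|X_i\|^2=mn$. Summing the increments, we find that outside an event of probability $\delta/3$,

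$$\operatorname{tr}B_{n-L}\ge c(\delta,p,\kappa)(n/L)^\gamma.$$

It remains to pass from the trace to the norm. By the Paley–Zygmund inequality, at each of the last $L$ steps the event

$$\langle A_{i-1}^+X_i,X_i\rangle\ge\tfrac12\operatorname{tr}A_{i-1}^+$$

has conditional probability at least $c(p,\kappa)$. Choose $L$ so that one of these events occurs with probability at least $1-\delta/3$. By Markov's inequality, $\max_{i>n-L}d_i^2\le3L^2/\delta$ with probability at least $1-\delta/3$. When all of this holds, Lemma 2.5 gives, for a suitable $i>n-L$,

$$\|B_n\|\ge\|B_i\|\ge\frac{\operatorname{tr}B_{n-L}}{2d_i^2}\ge c(\delta,p,\kappa)\,n^\gamma.$$

Since $s_{\min}(\Gamma)^{-2}=n\|B_n\|$, the proof is complete. ■

### 2.1 Final Remarks

Following a spectral potential along rank one updates is the barrier method of Batson, Spielman and Srivastava [5], which Srivastava and Vershynin [17] applied to random rows. Inverse powers of the distance to a barrier, and adaptive sampling guided by them, appear in [2, 13]. Vectors with coordinates of equal size in the current eigenbasis, as in our square example, are used in [5, 16]. The comparison argument in Lemma 2.1 is the classical one for boundary blow-up problems, due to Keller [12] and Osserman [15].

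The exact constants in Theorem 1.2 come from using one potential for both bounds. Lemma 2.2 forces the average $b$ of $f$ over the spectrum to satisfy, in the limit, $b'\ge b^2$ in the time $i/N$. There is equality when each row is supported on a single level, with the levels sampled in proportion to their dimension times $f$. For one edge a level is a point, and the resulting equation is $f''=2f^2$. For two edges, a row is spread over the eigenspaces of both $r$ and $-r$. This produces the equation $f''+f'/r=4f^2$, and explains the appearance of the planar Laplacian.

Some restriction is needed in part 1 of Theorem 1.2. Isotropic rows may vanish with probability $1-N^{-2}$, and then $Z$ is negative definite with high probability. Also, the examples use dependence between the rows, and they make no claim about the best constant for iid rows. Finally, Theorem 1.2 is asymptotic and $K$ depends on $\varepsilon$. We have not determined the optimal constants for a fixed ratio $n/N\in(0,1)$, or in the tall regime under a prescribed bound on the marginals.
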